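# A short proof of the convergence of stopping time-based policy iteration for discount factors tending to 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Markov decision processes with finitely many states and actions, van der Wal associated a policy iteration algorithm of order $n$ with every nonzero, finite, transition memoryless stopping time. He proved that it ends in an $(n-1)$-discount optimal policy, and in an $\infty$-discount optimal one if $n$ is the number $N$ of states. This note gives a short self-contained proof, based on one inequality and a minimum principle. The proof also shows that no step decreases the value for discount factors near 1, and that $n=N-1$ suffices for $\infty$-discount optimality.

## 1. Introduction and notations

The subject of this note is the search for $n$-discount optimal policies in a finite Markov decision process. Miller and Veinott [5] and Veinott [7] solved this problem by refining Howard's policy iteration [4]. Van der Wal [9] combined their method with the stopping times of Wessels [11], and so obtained a family of algorithms which includes a Gauss-Seidel variant. We reprove his three theorems about this family (theorems 5.1, 6.1 and 7 of [9]).

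The proof in [9] compares two policies one Laurent coefficient at a time. It follows nested closed sets and the recurrent states of two Markov chains, and it depends on the average reward analysis in [8] and on a lemma from [5]. Here the improvement problem is solved exactly first, and its solution is truncated afterwards. Closed sets, recurrent states and limit matrices then play no part. One short induction remains, which unwinds the recursive definition of the algorithm.

Several ingredients are borrowed. Comparing values as rational functions of the discount factor goes back to Blackwell [2]; see also Hordijk, Dekker and Kallenberg [3]. Identity (3.1) is the usual tool for ordinary policy iteration [5, 7], and in that special case sections 4 and 5 reduce to the usual argument. Transformations like (2.2) occur in Porteus [6] and in section 7 of [9]. The polynomial in section 6 and the bound on its degree appear, in terms of the interest rate, in section 3 of Allamigeon, Gaubert, Grand-Clément and Katz [1]. What this note adds is the treatment of the stopping time by lemmas 3.1 and 4.2. As I recall, chapter 8 of van der Wal's monograph [10] returns to these algorithms in the language of go-ahead functions. I could not consult that chapter, so the comparison above is with [9].

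Let $S=\{1,\dots,N\}$ be the state space and $A$ the finite action space. Action $a$ in state $i$ earns $r(i,a)$ and leads to $j$ with probability $p^a_{ij}$, where $\sum_j p^a_{ij}=1$. Policies are maps $g:S\to A$. For a function $x(i,a)$ we write $x_g$ for the vector with components $x(i,g(i))$. The vector of ones is denoted by $e$.

Fix $T\subset S^2$, let $X_t$ be the state at time $t$, and put
$$\tau=\min\{t\ge 1 \mid (X_{t-1},X_t)\in T\}.$$
As in [9], we assume that $\tau$ is almost surely finite for every initial state and every policy. Put $\bar p^a_{ij}=p^a_{ij}$ if $(i,j)\notin T$ and $\bar p^a_{ij}=0$ otherwise, and let $\tilde p=p-\bar p$. The corresponding matrices for a policy $g$ are $P_g$, $\bar P_g$ and $\tilde P_g$. For a discount factor $\beta=1-\varepsilon\in(0,1)$ define
$$v_g=(I-\beta P_g)^{-1}r_g,\qquad Q_g=(I-\beta\bar P_g)^{-1}.$$

**Lemma 1.1.** *For every policy $g$,*

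*i) $(I-\beta P_g)^{-1}$ is nonnegative and has row sums $1/\varepsilon$;*

*ii) $Q_g\ge I$ entrywise, and $Q_g$ stays bounded as $\varepsilon\downarrow0$.*

**Proof.** Expanding the inverses in geometric series gives i) and $I\le Q_g\le\sum_{t\ge0}\bar P_g^{\,t}$. The row sums of $\bar P_g^{\,t}$ are the probabilities that $\tau>t$, and these tend to 0. So $\bar P_g$ has spectral radius less than 1, and the last series converges. $\square$

All functions of $\varepsilon$ below are rational. We write $[x]_k$ for the coefficient of $\varepsilon^k$ in the Laurent series of $x$ at 0. **From now on, an inequality between such functions means that it holds in each component for all sufficiently small $\varepsilon>0$.** A nonzero rational function is asymptotic to its leading term. Hence the scalar functions are totally ordered, and

$$\text{if } x\ge0 \text{ and } x \text{ is not } O(\varepsilon^{n+1}),\text{ then } x\ge c\,\varepsilon^n \text{ for some constant } c>0. \tag{1.1}$$

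By lemma 1.1, $v_g=O(\varepsilon^{-1})$. Following [9], write $f\stackrel{n}{\ge}g$ if in each state $i$ the sequence $[v_f(i)-v_g(i)]_k$, $k=-1,\dots,n$, is lexicographically nonnegative. Equivalently,

$$v_g-v_f\le C\varepsilon^{n+1}e\quad\text{for some constant } C. \tag{1.2}$$

A policy $f$ is *$n$-discount optimal* if $f\stackrel{n}{\ge}g$ for all policies $g$ (for $n=-2$ this is no restriction). It is *$\infty$-discount optimal* if this holds for all $n$.

Section 2 recalls the algorithm, and section 3 puts its action sets in closed form. The three theorems are proved in sections 4, 5 and 6.

## 2. The modified policy iteration algorithm

Let $f$ be the current policy; the dependence on $f$ is mostly left out of the notation. Put

$$\gamma(i,a)=r(i,a)+\beta\sum_j p^a_{ij}v_f(j)-v_f(i). \tag{2.1}$$

Using $g$ until time $\tau$ and $f$ afterwards earns $Q_g(r_g+\beta\tilde P_gv_f)$. The advantage of this over $v_f$ is

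$$\psi_g:=Q_g(r_g+\beta\tilde P_gv_f)-v_f=Q_g\gamma_g. \tag{2.2}$$

In particular $\gamma_f=\psi_f=0$. For a vector $u$ define the residual

$$\delta^u(i,a)=u(i)-\gamma(i,a)-\beta\sum_j\bar p^a_{ij}u(j). \tag{2.3}$$

The algorithm maximizes the coefficients of $\psi_g$ in turn. Start from $A_{-2}(i,f)=A$, and let $G_k(f)$ be the set of policies $g$ with $g(i)\in A_k(i,f)$ for all $i$. For $k=-1,0,\dots$ define, with a componentwise maximum,

$$m_k=\max_{g\in G_{k-1}(f)}[\psi_g]_k,\qquad u_k=\sum_{l=-1}^k m_l\,\varepsilon^l, \tag{2.4}$$

$$A_k(i,f)=\{a\in A_{k-1}(i,f)\mid[\delta^{u_k}(i,a)]_k=0\}. \tag{2.5}$$

Lemma 3.1 will show that these sets are nonempty.

They are exactly the sets of [9], where $m_k$ is called $\psi_{k,f}$. Indeed, with $c_k=[v_f]_k$, $d_k=c_k+m_k$ and $c_{-2}=d_{-2}=0$, the test in (2.5) reads
$$d_k(i)=1_{\{k=0\}}r(i,a)+\sum_j\tilde p^a_{ij}(c_k-c_{k-1})(j)+\sum_j\bar p^a_{ij}(d_k-d_{k-1})(j).$$
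For $k=-1$ and $k\ge1$ this is equality in (4.2) and (4.13) of [9], respectively. For $k=0$ it becomes equality in (4.8) of [9] on substituting the equation for $k=-1$, which $a$ already satisfies.

For a fixed order $n\ge-1$, the algorithm starts from any policy and repeats the following step until the policy no longer changes:

$$\text{replace } f \text{ by a policy } g\in G_n(f),\text{ keeping } g(i)=f(i) \text{ if } f(i)\in A_n(i,f). \tag{2.6}$$

## 3. Some equations and a closed form for the action sets

For every policy $g$ and every vector $u$,

$$v_g-v_f=(I-\beta P_g)^{-1}\gamma_g, \tag{3.1}$$

$$v_g-v_f=\psi_g+\beta(I-\beta P_g)^{-1}\tilde P_g\psi_g, \tag{3.2}$$

$$u-\psi_g=Q_g\delta^u_g. \tag{3.3}$$

Here (3.1) restates $\gamma_g=r_g-(I-\beta P_g)v_f$. Inserting $\gamma_g=(I-\beta\bar P_g)\psi_g=(I-\beta P_g)\psi_g+\beta\tilde P_g\psi_g$ in (3.1) gives (3.2). Finally, (3.3) restates $\delta^u_g=(I-\beta\bar P_g)u-\gamma_g$.

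Among the finitely many policies choose one, $h$, for which the rational function $\sum_i\psi_h(i)$ is largest. Put
$$\psi=\psi_h,\qquad\delta=\delta^{\psi}.$$

**Lemma 3.1.** *For all states $i$, actions $a$, policies $g$ and all $k\ge-2$,*

*i) $\delta(i,a)\ge0$ and $\psi\ge\psi_g$;*

*ii) $\gamma(i,a)+\delta(i,a)\le\psi(i)$;*

*iii) $a\in A_k(i,f)$ if and only if $\delta(i,a)=O(\varepsilon^{k+1})$;*

*iv) $h\in G_k(f)$, and $\psi-\psi_g=O(\varepsilon^{k+1})$ if $g\in G_k(f)$.*

**Proof.** By (3.3) we have $\psi-\psi_g=Q_g\delta_g$. In particular $\delta_h=0$.

i) Suppose $\delta(i,a)<0$, and let $g$ be $h$ with the action in $i$ changed to $a$. Then $-\delta_g\ge0$, so $Q_g\ge I$ gives $\psi_g-\psi\ge-\delta_g$. Summing the components contradicts the choice of $h$. Thus $\delta\ge0$, and therefore $\psi\ge\psi_g$ for all $g$.

ii) By i), $\psi\ge\psi_f=0$. Now use (2.3).

iii), iv) For each $k$, iv) follows from iii), because $\delta_h=0$ and $Q_g$ is bounded. For $k=-2$, iii) holds since $v_f$, $\gamma$, $\psi$ and $\delta$ are all $O(\varepsilon^{-1})$. Let $k\ge-1$ and assume both statements for all smaller indices. For $-1\le l\le k$ and $g\in G_{l-1}(f)$ we have $0\le\psi-\psi_g=O(\varepsilon^l)$. Hence $[\psi_g]_l\le[\psi]_l$, with equality for $g=h$, and so $m_l=[\psi]_l$. Thus $u_k=\psi+O(\varepsilon^{k+1})$, and the test in (2.5) says that $[\delta(i,a)]_k=0$. This proves iii) for $k$. $\square$

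All three theorems come from inequality ii).

## 4. The policy improvement step

The first theorem contains theorem 5.1 of [9].

**Theorem 4.1.** *Let $n\ge-1$ and let $g$ be obtained from $f$ by step (2.6). Then*

*i) $v_g\ge v_f$; in particular $g\stackrel{n}{\ge}f$;*

*ii) if $g(i)\ne f(i)$, then $v_g(i)-v_f(i)\ge c\,\varepsilon^n$ for some $c>0$; in particular $f\stackrel{n}{\ge}g$ holds only if $g=f$.*

The following minimum principle lets us ignore the states where the action is kept.

**Lemma 4.2.** *Let $g$ be any policy such that $\psi_g(i)\ge0$ whenever $g(i)\ne f(i)$. Then $v_g-v_f\ge\psi_g\ge0$.*

**Proof.** Fix an $\varepsilon$ for which the assumed inequalities hold. Suppose that the smallest component $\mu=\psi_g(i)$ of $\psi_g$ is negative. Then $g(i)=f(i)$, so $\gamma_g(i)=0$. From $\psi_g=\gamma_g+\beta\bar P_g\psi_g$ we get
$$\mu=\beta\sum_j\bar p^{\,g(i)}_{ij}\psi_g(j)\ge\beta\mu>\mu,$$
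which is impossible. So $\psi_g\ge0$, and (3.2) gives $v_g-v_f\ge\psi_g$. $\square$

**Proof of theorem 4.1.** Let $g(i)\ne f(i)$. Then $f(i)\notin A_n(i,f)$ by (2.6). By lemma 3.1 i) and iii), $\delta(i,f(i))$ is nonnegative and not $O(\varepsilon^{n+1})$. Since $\gamma(i,f(i))=0$, lemma 3.1 ii) and (1.1) give
$$\psi(i)\ge\delta(i,f(i))\ge2c\,\varepsilon^n$$
for some $c>0$. By lemma 3.1 iv), $\psi_g(i)=\psi(i)+O(\varepsilon^{n+1})\ge c\,\varepsilon^n$. Lemma 4.2 now gives both assertions. $\square$

## 5. Convergence to an $(n-1)$-discount optimal policy

Next we obtain theorem 6.1 of [9], together with termination.

**Theorem 5.1.** *For every $n\ge-1$ and every initial policy, the algorithm stops after finitely many steps in a policy $f$ with $f\in G_n(f)$. Every policy with $f\in G_n(f)$ is $(n-1)$-discount optimal.*

**Proof.** By theorem 4.1, each change of policy strictly increases $\sum_iv_f(i)$. So no policy returns once it has been left, and eventually (2.6) gives $g=f$. Then $f\in G_n(f)$.

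Now let $f\in G_n(f)$. Since $\psi_f=0$, lemma 3.1 iv) gives $\psi=O(\varepsilon^{n+1})$. By lemma 3.1 i) and ii) there is a constant $C$ with

$$\gamma(i,a)\le\psi(i)\le C\varepsilon^{n+1}\quad\text{for all } i \text{ and } a. \tag{5.1}$$

Hence (3.1) and lemma 1.1 i) give $v_g-v_f\le C\varepsilon^ne$ for every $g$. By (1.2), this is $f\stackrel{n-1}{\ge}g$. $\square$

## 6. $\infty$-discount optimality

Since $G_N(f)\subset G_{N-1}(f)$, the last theorem contains theorem 7 of [9].

**Theorem 6.1.** *If $f\in G_{N-1}(f)$, then $v_f\ge v_g$ for all policies $g$, so $f$ is $\infty$-discount optimal.*

**Proof.** The determinant $D=\det(I-\beta P_f)$ is a nonzero polynomial in $\varepsilon$ of degree at most $N$. It is $O(\varepsilon)$ because $(I-P_f)e=0$. By Cramer's rule the components of $Dv_f$ are polynomials of degree at most $N-1$. So by (2.1), each $D\gamma(i,a)$ is a polynomial of degree at most $N$.

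Suppose $\gamma(i,a)>0$. Then $\gamma(i,a)=O(\varepsilon^N)$ by (5.1). So $D\gamma(i,a)$ is a nonzero polynomial of degree at most $N$ which is $O(\varepsilon^{N+1})$, and this is impossible. Hence $\gamma\le0$, and (3.1) gives $v_g\le v_f$. $\square$

**Remark 6.2.** For $N\ge2$ the order $N-1$ cannot be lowered in general. Take $T=S^2$. Let $f$ move from $i$ to $i+1$ for $i<N$, and let $N$ be absorbing with reward 0. Choose the other rewards such that $\sum_{i<N}r_f(i)\beta^{i-1}=-(1-\beta)^{N-2}$. Let the only alternative to $f$ be to stay in state 1 with reward 0. Then $\delta_f=\psi=(\varepsilon^{N-1},0,\dots,0)$, so $f\in G_{N-2}(f)$. But the alternative raises the value in state 1 by $\varepsilon^{N-2}$, so $f$ is not $(N-2)$-discount optimal.

**Remark 6.3.** The proofs use only two properties of the stopping time: $0\le\bar p^a_{ij}\le p^a_{ij}$, and $\bar P_g^{\,t}\to0$ for every policy $g$. They therefore also cover randomized stopping, with a stopping probability that depends on the last transition $(i,a,j)$, provided the stopping time remains almost surely finite for every initial state and policy.
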